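# Optimal Covariance for Learning in Mean Field Models from a Single Drift Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bušić, Meyn and Cammardella solve the finite-state Kullback-Leibler Quadratic (KLQ) control problem by stochastic gradient ascent. Their main theorem states that, for the step-size $n^{-\varrho}$ with $\frac12<\varrho<1$, the estimates converge and their averages attain the Polyak-Ruppert covariance in mean square. The usual proofs of such results rest on a fourth-moment bound for the iterates. This paper gives a short, self-contained proof with no such bound. The conclusions are: 1. Every estimate after the initial one lies in a fixed polytope, so no stability theory is needed. 2. One quadratic drift inequality controls both the mean-square error and, when summed along the sample path, the linearization error. 3. The published closed form of the Polyak-Ruppert covariance is valid for a deterministic initial state, but needs a correction in general. The formula is proved here for every initial distribution.**

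## I. Introduction

KLQ optimal control is a mean field approach to steering a large population of cooperating agents [5]. The subject of this paper is the Monte-Carlo algorithm proposed for it in [4], and the main result of that work, [4, Prop. 4.1].

Let $\mathsf X$ be a finite state space and $K\ge1$ a time horizon. The nominal behavior of an agent is a probability mass function (pmf) $p^\circ$ on trajectories $x=(x_0,\dots,x_K)$, with first marginal $\nu_0$. Given $\mathcal E\colon\mathsf X^{K+1}\to\mathbb R^K$ and $\kappa>0$, the problem is

$$\min_p\Big\{D(p\|p^\circ)+\frac\kappa2\|\langle p,\mathcal E\rangle\|^2\Big\}\tag{1}$$

over pmfs with first marginal $\nu_0$. Here $D$ is relative entropy, $\langle p,\mathcal E\rangle$ is the mean of $\mathcal E$ under $p$, and the norm is Euclidean. The minimizer $p^*$ is determined by a multiplier $\lambda^*\in\mathbb R^K$, which the algorithm estimates.

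**Application to load control** In [4] an agent is an electric load, and $\mathcal E_k$ is its tracking error over the $k$th sampling interval. The theorem is stated there for Markovian $p^\circ$, with $\mathcal E_k$ a given function of $x_k$. Neither restriction is needed below.

**Contributions and organization** Let $\bar\lambda^m$ be the averaged estimate of $\lambda^*$, computed from $N$ trajectories per iteration with step-size $\alpha_n=n^{-\varrho}$, $\frac12<\varrho<1$. The main result, Prop. 3.2, gives almost sure convergence of the algorithm from any initial condition, along with

$$\lim_{m\to\infty}m\,\mathsf E\big[(\bar\lambda^m-\lambda^*)(\bar\lambda^m-\lambda^*)^\intercal\big]=\Sigma^*_\theta,\tag{2}$$

$$\Sigma_\theta^*=\tfrac{\kappa^2}{N}G\Sigma_{\mathcal E}G,\qquad G=[I+\kappa C_{\mathcal E}]^{-1},\tag{3}$$

where $\Sigma_{\mathcal E}=\operatorname{Cov}(\mathcal E)$ and $C_{\mathcal E}=\mathsf E[\operatorname{Cov}(\mathcal E\mid X_0)]$, both under $p^*$.

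The limit is the Polyak-Ruppert matrix, as asserted in [4]. The closed form printed there has $\Sigma_{\mathcal E}$ in place of $C_{\mathcal E}$. The two agree when $X_0$ is deterministic. The Appendix shows that the printed form is correct precisely when $C_{\mathcal E}=\Sigma_{\mathcal E}$, and that this can fail.

The difficulty in (2) is the linearization error, which requires a bound in $L_2$ on $\sum_{n\le m}\|\lambda^n-\lambda^*\|^2$. Bounding the terms one at a time calls for their fourth moments. Here the sum is kept whole. On each sample path it is dominated by a deterministic term plus a martingale whose increments are *linear* in the errors, and for that martingale second moments suffice.

Sec. II derives the required facts about the dual of (1), and Sec. III contains the proof. The only martingale theory used is orthogonality of increments and convergence of non-negative supermartingales.

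**Literature review** The dual characterization of $p^*$ comes from [5], [4]. Averaging, its Central Limit Theorem, and the minimality of the limiting covariance are due to Ruppert [12] and to Polyak and Juditsky [10]. As in [4], "optimal" means that this covariance is attained.

The most direct earlier route to a sharp mean-square bound for nonlinear recursions appears to be that of Bach and Moulines [2]. It solves one recursion for second moments and another for fourth moments, and then sums by parts. The fourth-moment step is retained in [6], [7], [13], and in [3], where the matrix limit is obtained for Markovian noise. The proof in [4] imports this step from [3], using [14] to verify a stability hypothesis. The present proof keeps the summation by parts of [2], [4] and removes the fourth-moment step. Those general theories allow unbounded updates, while the argument here uses a bound that the KLQ algorithm satisfies automatically.

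The closest precedent for the pathwise argument is Bach [1]. For bounded gradients and a constant step-size, he sums the same one-step inequality and bounds all moments of the result, obtaining $O(1/n)$ rates without the sharp constant. The one-step inequality itself is classical [9], as is its use to construct a supermartingale [11]. Boundedness through convex combinations is a familiar effect of quadratic regularization (see, e.g., [8]).

## II. Optimal Control

For $\lambda\in\mathbb R^K$ define

$$p^\lambda(x)=p^\circ(x)\exp\big(\lambda^\intercal\mathcal E(x)-\Gamma^\lambda(x_0)\big),\qquad \Gamma^\lambda(x_0)=\log\mathsf E_\circ\big[e^{\lambda^\intercal\mathcal E}\mid X_0=x_0\big],\tag{4}$$

where $\mathsf E_\circ$ is expectation under $p^\circ$, and initial states with $\nu_0(x_0)=0$ are ignored. Each $p^\lambda$ is a pmf with first marginal $\nu_0$. Write $\Sigma^\lambda=\operatorname{Cov}(\mathcal E)$ and $C^\lambda=\mathsf E[\operatorname{Cov}(\mathcal E\mid X_0)]$, both under $p^\lambda$. The dual function and its scaled gradient are

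$$\varphi^*(\lambda)=-\langle\nu_0,\Gamma^\lambda\rangle-\tfrac1{2\kappa}\|\lambda\|^2,\qquad\bar f=\kappa\nabla\varphi^*.$$

*Proposition 2.1:* The function $\bar f$ is smooth, with

$$\bar f(\lambda)=-\lambda-\kappa\langle p^\lambda,\mathcal E\rangle,\qquad\partial\bar f(\lambda)=-I-\kappa C^\lambda.\tag{5}$$

It has a unique root $\lambda^*$, and

$$(\lambda-\lambda^*)^\intercal\bar f(\lambda)\le-\|\lambda-\lambda^*\|^2,\qquad\lambda\in\mathbb R^K.\tag{6}$$

The pmf $p^*=p^{\lambda^*}$ is the unique solution of (1).

*Proof* Since $\Gamma^\lambda(x_0)$ is the logarithm of a finite sum of exponentials, it is smooth in $\lambda$. Its gradient and Hessian are the mean and covariance of $\mathcal E$ under $p^\lambda(\,\cdot\mid x_0)$. Averaging over $\nu_0$ gives (5).

As $\partial\bar f\le-I$, the function $\varphi^*$ is strongly concave and has exactly one stationary point. Integrating $\partial\bar f$ along the segment from $\lambda^*$ to $\lambda$ gives (6).

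Finally, by (4), the objective in (1) at any feasible $p$ equals

$$\varphi^*(\lambda^*)+D(p\|p^*)+\tfrac\kappa2\big\|\langle p,\mathcal E\rangle+\lambda^*/\kappa\big\|^2 .$$

The last two terms are non-negative, and both vanish if and only if $p=p^*$. ∎

In this notation, $\Sigma_{\mathcal E}=\Sigma^{\lambda^*}$ and $C_{\mathcal E}=C^{\lambda^*}$.

## III. Monte-Carlo Methods

### A. Stochastic gradient ascent

The algorithm of [4] is as follows. Fix $N\ge1$, $\lambda^0\in\mathbb R^K$, and $\alpha_n=n^{-\varrho}$ with $\frac12<\varrho<1$. Given the history $\mathcal F_n$ of the first $n$ iterations, draw independent trajectories $X^{n+1,1},\dots,X^{n+1,N}$ from $p^{\lambda^n}$, and set

$$\lambda^{n+1}=\lambda^n+\alpha_{n+1}(Y_{n+1}-\lambda^n),\qquad Y_{n+1}=-\frac\kappa N\sum_{i=1}^N\mathcal E(X^{n+1,i}).\tag{7}$$

For a fixed $m_0\ge0$, the averaged estimates are

$$\bar\lambda^m=\frac1{m-m_0}\sum_{n=m_0+1}^m\lambda^n,\qquad m>m_0.\tag{8}$$

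Denote $\tilde\lambda^n=\lambda^n-\lambda^*$ and $\Delta_{n+1}=Y_{n+1}-\mathsf E[Y_{n+1}\mid\mathcal F_n]$. By (5) and conditional independence of the samples,

$$Y_{n+1}-\lambda^n=\bar f(\lambda^n)+\Delta_{n+1},\qquad\mathsf E[\Delta_{n+1}\Delta_{n+1}^\intercal\mid\mathcal F_n]=\tfrac{\kappa^2}N\Sigma^{\lambda^n}.\tag{9}$$

Let $\Lambda$ be the convex hull of the finite set $\{-\kappa\mathcal E(x):x\in\mathsf X^{K+1}\}$, and let $b$ be its diameter. This polytope contains each $Y_{n+1}$ and its conditional mean, as well as $\lambda^*=-\kappa\langle p^*,\mathcal E\rangle$. It also contains $\lambda^n$ for all $n\ge1$, because $\lambda^1=Y_1$ and the update (7) is a convex combination. Hence

$$\|\tilde\lambda^n\|\le b,\qquad\|Y_{n+1}-\lambda^n\|\le b,\qquad\|\Delta_{n+1}\|\le b,\qquad n\ge1.\tag{10}$$

### B. The drift inequality

Write $\|Z\|_{L_2}=(\mathsf E\|Z\|^2)^{1/2}$. The step-size enters through

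$$\gamma_n:=\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\in[0,n^{\varrho-1}],\qquad s_m:=\sum_{n=1}^m\alpha_n=O(m^{1-\varrho}).$$

*Proposition 3.1:* The estimates (7) have the following properties.

(i) $\mathsf E\|\tilde\lambda^n\|^2\le b^2\alpha_n$ for $n\ge1$.

(ii) The sum $Q_m=\sum_{n=1}^m\|\tilde\lambda^n\|^2$ satisfies $\|Q_m\|_{L_2}\le b^2(1+\sqrt{s_m})^2$.

(iii) $\lambda^n\to\lambda^*$ almost surely.

*Proof* Let $\xi_{n+1}=\Delta_{n+1}^\intercal\tilde\lambda^n$, which is a martingale difference sequence. Subtract $\lambda^*$ in (7) and expand the square. By (9), (6) and (10), for $n\ge1$,

$$\|\tilde\lambda^{n+1}\|^2\le(1-2\alpha_{n+1})\|\tilde\lambda^n\|^2+b^2\alpha_{n+1}^2+2\alpha_{n+1}\xi_{n+1}.\tag{11}$$

Divide by $\alpha_{n+1}$, and use $\gamma_n\le1$ and $\alpha_{n+1}\le\alpha_n$. With $V_n=\|\tilde\lambda^n\|^2/\alpha_n$, this gives the drift inequality

$$V_{n+1}\le V_n-\|\tilde\lambda^n\|^2+b^2\alpha_n+2\xi_{n+1},\qquad V_1\le b^2.\tag{12}$$

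(i) Taking expectations in (12) gives $\mathsf E[V_{n+1}]\le(1-\alpha_n)\mathsf E[V_n]+\alpha_nb^2$. By induction, $\mathsf E[V_n]\le b^2$.

(ii) Summing (12) *without* taking expectations, and using $V_{m+1}\ge0$, gives

$$0\le Q_m\le b^2+b^2s_m+2\sum_{n=1}^m\xi_{n+1}.$$

The $\xi_{n+1}$ are orthogonal, and $\mathsf E[\xi_{n+1}^2]\le b^4\alpha_n$ by (10) and (i). Their sum therefore has $L_2$ norm at most $b^2\sqrt{s_m}$, which proves (ii).

(iii) By (11), $\|\tilde\lambda^n\|^2+b^2\sum_{j>n}\alpha_j^2$ is a non-negative supermartingale, so it converges almost surely. Its mean tends to zero by (i), so the limit is zero by Fatou's lemma. ∎

### C. Rates of convergence

The Polyak-Ruppert covariance is by definition $A^{-1}\Sigma_\Delta(A^{-1})^\intercal$, where $A=\partial\bar f(\lambda^*)$ and $\Sigma_\Delta$ is the noise covariance at $\lambda^*$. From (5) and (9), $A=-G^{-1}$ and $\Sigma_\Delta=\frac{\kappa^2}N\Sigma_{\mathcal E}$. It is thus the matrix $\Sigma_\theta^*$ in (3).

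*Proposition 3.2:* Consider the algorithm (7), (8) with $\alpha_n=n^{-\varrho}$, $\frac12<\varrho<1$, and any $\nu_0$, $\lambda^0$, $N\ge1$ and fixed $m_0\ge0$. Then $\lambda^n\to\lambda^*$ almost surely and in mean square, and the limit (2) holds with the Polyak-Ruppert covariance (3).

*Proof* Convergence is contained in Prop. 3.1. Since $\bar f$ is smooth and $\Lambda$ is compact and convex, there is a constant $L$ such that

$$\bar f(\lambda^n)=-G^{-1}\tilde\lambda^n+r_n,\qquad\|r_n\|\le L\|\tilde\lambda^n\|^2,\qquad n\ge1.$$

By (9), the recursion (7) becomes

$$\frac{\tilde\lambda^{n+1}}{\alpha_{n+1}}-\frac{\tilde\lambda^n}{\alpha_n}=-G^{-1}\tilde\lambda^n+\Delta_{n+1}+\gamma_n\tilde\lambda^n+r_n .$$

Sum over $1\le n\le m$, and put $M_m=\sum_{n=1}^m\Delta_{n+1}$:

$$\sum_{n=1}^m\tilde\lambda^n=G(M_m+R_m),\qquad R_m=\tilde\lambda^1-\frac{\tilde\lambda^{m+1}}{\alpha_{m+1}}+\sum_{n=1}^m\gamma_n\tilde\lambda^n+\sum_{n=1}^mr_n.\tag{13}$$

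Apply Prop. 3.1 (i) to the first three terms of $R_m$, and Prop. 3.1 (ii) to the last:

$$\|R_m\|_{L_2}\le b+b(m+1)^{\varrho/2}+b\sum_{n=1}^mn^{\varrho/2-1}+L\|Q_m\|_{L_2}=O\big(m^{\varrho/2}+m^{1-\varrho}\big).$$

This is $o(\sqrt m)$ because $\frac12<\varrho<1$. Deleting the first $m_0$ terms on the left of (13) changes that sum by at most $m_0b$ in norm. Consequently,

$$\big\|(m-m_0)(\bar\lambda^m-\lambda^*)-GM_m\big\|_{L_2}=o(\sqrt m).\tag{14}$$

The matrix $\Sigma^\lambda$ is bounded and continuous in $\lambda$. Orthogonality of the increments, (9) and bounded convergence then give

$$\frac1m\mathsf E[M_mM_m^\intercal]=\frac{\kappa^2}{N}\,\frac1m\sum_{n=1}^m\mathsf E[\Sigma^{\lambda^n}]\longrightarrow\frac{\kappa^2}N\Sigma_{\mathcal E}.\tag{15}$$

In particular $\|M_m\|_{L_2}=O(\sqrt m)$. By (14) and the Cauchy-Schwarz inequality,

$$(m-m_0)^2\,\mathsf E\big[(\bar\lambda^m-\lambda^*)(\bar\lambda^m-\lambda^*)^\intercal\big]=G\,\mathsf E[M_mM_m^\intercal]\,G+o(m).$$

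Dividing by $m$ and applying (15) gives (2). ∎

## IV. Conclusions

For the KLQ algorithm, the inequality that bounds the mean-square error also bounds the linearization error. The first bound is the expectation of (12), and the second is its sum. No fourth-moment recursion, ODE approximation or Central Limit Theorem is required.

The proof also uses only the conditional law of the samples. The general result [4, Prop. A.1], which is neither used nor reproved here, requires the update to be Lipschitz in $\lambda$ for each value of an i.i.d. noise variable. That hypothesis is unsuited to (7): $Y_{n+1}$ takes finitely many values, so for fixed noise it can be continuous in $\lambda$ only if it is constant.

## Appendix I
## The Role of the Initial Distribution

In [4, eq. (19b)] the Hessian of the dual is written in terms of the full covariance of $\mathcal E$. The conditional covariance appears in (5) because (4) is normalized separately for each initial state. The noise covariance (9) does involve the full covariance, since $X_0$ is sampled along with the rest of the trajectory.

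*Proposition A.1:* Let $\widehat G=[I+\kappa\Sigma_{\mathcal E}]^{-1}$. The matrix $\frac{\kappa^2}N\widehat G\Sigma_{\mathcal E}\widehat G$ of [4, eq. (4)] equals the limit in (2) if and only if $C_{\mathcal E}=\Sigma_{\mathcal E}$. This holds if and only if $\mathsf E[\mathcal E\mid X_0]$ is almost surely constant under $p^*$.

*Proof* The second equivalence follows from $\Sigma_{\mathcal E}-C_{\mathcal E}=\operatorname{Cov}(\mathsf E[\mathcal E\mid X_0])$. This identity also gives $0\le C_{\mathcal E}\le\Sigma_{\mathcal E}$, and hence $G\ge\widehat G$.

If $C_{\mathcal E}=\Sigma_{\mathcal E}$, the two formulas are identical. Conversely, suppose that $G\Sigma_{\mathcal E}G=\widehat G\Sigma_{\mathcal E}\widehat G$, and let $S=\Sigma_{\mathcal E}^{1/2}$. Then $(SGS)^2=(S\widehat GS)^2$, so $S(G-\widehat G)S=0$ by uniqueness of positive semidefinite square roots. Since $G-\widehat G\ge0$, it follows that $G=\widehat G$ on the range of $S$. On the kernel of $S$ both $\Sigma_{\mathcal E}$ and $C_{\mathcal E}$ vanish, so $G$ and $\widehat G$ both act as the identity. Thus $G=\widehat G$, and $C_{\mathcal E}=\Sigma_{\mathcal E}$. ∎

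For an example in which the condition fails, take $K=1$ and deterministic nominal dynamics, so that $X_1$ is a function of $X_0$. Choose $\nu_0$ and $\mathcal E$ so that $\mathcal E_1(X_1)=\pm1$ with equal probability. Then $p^\lambda=p^\circ$ for every $\lambda$, with $C_{\mathcal E}=0$ and $\Sigma_{\mathcal E}=1$. The limit in (2) is $\kappa^2/N$, whereas the printed formula gives $\kappa^2/(N(1+\kappa)^2)$.
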